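# Graph-Induced Ranks Are Asymptotically Sufficient for Heavy-Tailed Location Changes If and Only If $d=o(n^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point detection reduces $n$ observations in $\mathbb R^d$ to a similarity graph, and the RING-CPD method of Zhou and Chen also keeps the ranks of the edges. We determine how much information survives these reductions. The setting is a dense location change of the smallest detectable order in a Gaussian scale mixture, such as a multivariate $t$ or Cauchy distribution. When $\log n\ll d\ll n^2$, the nearest-neighbor ranks lose nothing: a scan computed from them alone is asymptotically distribution-free and attains the minimax power of an oracle that sees the observations and their latent scales. For scales with a bounded density and a logarithmic moment, this threshold is sharp. Power is lost when $d\asymp n^2$, and every test based on the ranks is powerless when $d\gg n^2$. In contrast, once $d\gtrsim n$, every test based on the unweighted $k$-nearest neighbor graph or $k$-minimum spanning tree is powerless, for every $k$. We also obtain the efficiency of RING-CPD itself in closed form.

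## I. Introduction

Change-point detection asks whether a sequence of independent observations keeps one distribution throughout. For high-dimensional sequences, a successful strategy is to join similar observations by edges and scan the edge counts [3]–[5]. Common choices are the $k$-nearest neighbor graph ($k$-NNG) and the $k$-minimum spanning tree ($k$-MST). These tests need no moments, but a graph records much less than the data.

To reduce this loss, Zhou and Chen [1] weighted each edge by its graph-induced rank [2]. Their method, RING-CPD, gains especially under heavy tails. For a location change in $t_5$ data with $n=200$ and $d=1000$, they report power 67%, against 20% and 31% for two unweighted scans. Their theory gives a null limit, and consistency for fixed $d$ and bounded $k$. It does not say how much the ranks recover, how much they still lose, or how $k$ should be chosen.

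Existing power theory concerns particular statistics. Bhattacharya [6], [7] and Kanekar [8] treat edge counts in fixed dimension, and Chen [9] treats the 1-NNG for Gaussian data with $d\asymp\log n$. Ghoshal et al. [10] obtain minimax rates for a path-based scan with $n$ fixed. Wu et al. [11] weaken the conditions for the null limit and study local power for weighted graphs, including kernel graphs in high dimension.

For univariate data, the question has a classical answer: ranks are asymptotically sufficient, and suitable scores attain the parametric power bound [12]. Distance comparisons also determine a point cloud asymptotically in fixed dimension [13], [14]. We know of no corresponding result for graph-induced ranks when $d$ is comparable to or larger than $n$.

This paper gives one for location changes in Gaussian scale mixtures, with three conclusions.

- The rank matrix is asymptotically sufficient exactly when $d=o(n^2)$ (Theorems 1 and 2). One scan attains the bound without knowing the tails or the scatter matrix.
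- For $d\gtrsim n$, the unweighted $k$-NNG and $k$-MST retain no information at the critical scale (Theorem 4). Thus, for $n\lesssim d\ll n^2$, all usable information lies in the ranks placed on the edges.
- RING-CPD with $k\asymp n$ has an explicit efficiency, equal to $0.82$ for $t_5$ data and $k=n-1$ (Theorem 5).

The negative results cover all tests based on the stated graphs, and follow from one entropy bound (Theorem 3). Section II describes the model and the scan. Section III states the results, and the Supplement contains the proofs.

## II. Method

We observe
$$y_i=\mu+\delta\,\mathbf 1(i>\tau)+s_i\Sigma^{1/2}z_i,\qquad i=1,\dots,n,$$
where the $z_i\sim N(0,I_d)$ and the scales $s_i\sim F$ on $(0,\infty)$ are all independent. We test $H_0:\delta=0$ against $H_1:\delta\ne0$. The law $F$ is fixed, while $d,\Sigma,\delta,\tau$ depend on $n$. The following conditions are assumed throughout.

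**(C1)** $d/\log n\to\infty$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and are normalized by $\operatorname{tr}\Sigma^2=d$.

**(C2)** $\mathcal I=E s_1^{-2}<\infty$.

**(C3)** Under $H_1$, $\tau/n\to\omega\in(0,1)$ and
$$n\omega(1-\omega)\,\mathcal I\,\|\delta\|^2/\sqrt{2d}\to\theta\in(0,\infty).$$
The shift is *dense*: in some orthonormal eigenbasis of $\Sigma$, $\sum_a\delta_a^6=O(\|\delta\|^6/d^2)$.

Some results also use the next condition.

**(C4)** $F$ has a bounded density $f$, and $E\log(1+s_1)<\infty$.

Every multivariate $t_\nu$ distribution with $\nu>0$ satisfies (C2) and (C4). We call $\delta$ *least favorable* if $|\delta_a|$ is proportional to $\lambda_a$. When $\Sigma=I_d$, every shift is dense and least favorable in a suitable basis, so (C3) places no restriction on the direction.

Let $Q_{ij}$ be the position of $y_j$ when the other observations are sorted by Euclidean distance from $y_i$. The directed $k$-NNG has the edges with $Q_{ij}\le k$, and its graph-induced ranks are $R_{ij}=(k+1-Q_{ij})_+$. We write $\mathbf R$ for the rank matrix with $k=n-1$, which determines those for all smaller $k$. The $k$-MST is the union of $k$ successive edge-disjoint minimum spanning forests.

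For a symmetric weight matrix $A$ with zero diagonal, let $U_1(t)=\sum_{i,j\le t}A_{ij}$ and $U_2(t)=\sum_{i,j>t}A_{ij}$. Following [1], [5], let $Z_w(t)$ and $Z_{\rm diff}(t)$ be
$$\tfrac{n-t-1}{n-2}U_1(t)+\tfrac{t-1}{n-2}U_2(t)\qquad\text{and}\qquad U_1(t)-U_2(t),$$
standardized by their permutation means and variances. RING-CPD takes $A_{ij}=(R_{ij}+R_{ji})/2$ and maximizes $\max(Z_w,|Z_{\rm diff}|)$ over $t$.

We keep the statistic $Z_w$ and change the weights. Say that $i$ *prefers $j$ to $l$* if $Q_{ij}<Q_{il}$. For $d=o(n^2)$ and large $n$, put
$$\eta=\Big(\frac{\log n}{n\wedge d}+\frac d{n^2}\Big)^{1/8},\qquad \Lambda=\{\log(1/\eta)\}^{1/4},$$
and let $[x]$ denote $x$ clipped to $[-\Lambda,\Lambda]$.

1. Let $p^{(i)}_{jl}$ be the fraction of indices outside $\{i,j,l\}$ that prefer $j$ to $l$.
2. For $p\in\{1/2,3/4\}$, let $\mathcal N_{ij}(p)=\{l\notin\{i,j\}:|p^{(i)}_{jl}-p|\le\eta\}$.
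3. Let $\hat p_{ij}(p)$ be the fraction of $l\in\mathcal N_{ij}(p)$ for which $i$ prefers $j$ to $l$, and put $\psi_{ij}(p)=[\Phi^{-1}(\hat p_{ij}(p))]$.

The new weight is
$$R^\dagger_{ij}=\frac{\psi_{ij}(\frac12)+\psi_{ji}(\frac12)}2\,\big\{\psi_{ij}(\tfrac34)-\psi_{ij}(\tfrac12)\big\}\big\{\psi_{ji}(\tfrac34)-\psi_{ji}(\tfrac12)\big\}.$$
We set it to zero if any of the four sets involved has fewer than $1/\eta$ elements. The scan $Z_w$ with these weights is denoted by $Z^\dagger_w$. It is computed from $\mathbf R$ and $d$ in $O(n^3)$ operations.

**Remark 1.** In high dimension, all rows of $\mathbf R$ roughly sort the observations by distance from the center, which is the source of hubs [15]. The inner product of $y_i$ and $y_j$ moves $j$ in row $i$ by about $n/\sqrt d$ places. This displacement is measurable when $d\ll n^2$, but an unweighted graph sees it only near position $k$.

The first factor of $R^\dagger_{ij}$ estimates the standardized inner product. The other two estimate $1/s_i$ and $1/s_j$, up to a constant. The target is the inverse-norm weighting known from sign tests on raw data [16]. Counting the sides of data-dependent hyperplanes is related to the interdirections of Randles [17].

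## III. Asymptotic properties of the scan statistics

### A. Limiting distributions of the basic processes

Let $Z^*_w$ and $Z^*_{\rm diff}$ be independent centered Gaussian processes with covariances $\rho$ and $\sqrt\rho$, where
$$\rho(u,v)=\frac{(u\wedge v-uv)^2}{u(1-u)v(1-v)}.$$
These are the null limits found in [1], [5]. Fix $0<u_0<\omega<u_1<1$. We say that a scan has *efficiency $e$* if $Z_w(\lfloor nu\rfloor)$ converges weakly, in the uniform norm on $[u_0,u_1]$, to
$$Z^*_w(u)\ \text{ under }H_0,\qquad Z^*_w(u)+e\,\theta\rho(u,\omega)\ \text{ under }H_1 .$$
Since $\theta$ is linear in $n$, efficiencies compare the sample sizes needed for equal power.

**Theorem 1.** *If $d=o(n^2)$, then $Z^\dagger_w$ has efficiency $1$.*

In particular, the null limit depends on neither $F$ nor $\Sigma$. The theorem covers Gaussian data and allows arbitrarily heavy tails.

### B. Sufficiency of the ranks

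We first identify the benchmark, using the standard random-sign mixture [18]. Let $P_0$ be the null law of $(y,s)$ with $\mu=0$. Let $P_1$ be its law when the coordinates $\delta_a$ receive independent random signs and $\mu$ is chosen so that the $n$ locations sum to zero. Put $L=dP_1/dP_0$.

Translations and reflections preserve distances. Hence the pairwise distances have the same law under $P_1$ as under $H_1$. Fix $\alpha\in(0,1)$, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and put $\beta^*=\Phi(\theta-z_\alpha)$.

**Lemma 1.** *If $\delta$ is least favorable, every level-$\alpha$ test based on $(y,s)$ has power at most $\beta^*+o(1)$ against $P_1$.*

So $\beta^*$ bounds the worst-case power over dense shifts of the given length, even for a test that knows $\tau$, $\Sigma$ and the scales. By Theorem 1, $Z_w^\dagger(\tau)$ attains it for every dense shift.

For a function $X$ of the distances, let $\beta_n(X)$ be the largest power of a level-$\alpha$ test based on $X$, with all parameters known. We call $X$ *powerless* if the total variation distance between its laws under $H_0$ and $H_1$ tends to zero.

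**Theorem 2.**

*(i) Let $d=o(n^2)$ and let $\delta$ be least favorable. Then, under $P_0$,*
$$\log L=\theta Z^\dagger_w(\tau)-\theta^2/2+o_P(1).$$
*Consequently $\beta_n(\mathbf R)\to\beta^*$. For any tests $\phi_n(y,s)$, the rank tests $E_0(\phi_n\mid\mathbf R)$ have the same size under $P_0$. They also have the same power against $P_1$ up to $o(1)$, for every $\theta$ and $\omega$.*

*(ii) Assume (C4). If $\liminf d/n^2>0$ and $\delta$ is least favorable, then $\limsup\beta_n(\mathbf R)<\beta^*$.*

*(iii) Assume (C4). If $d/n^2\to\infty$, then $\mathbf R$ is powerless.*

Part (i) is the sense in which the ranks are asymptotically sufficient. It does not require $\tau$ to be known. Under (C4), parts (i) and (ii) show that sufficiency holds if and only if $d=o(n^2)$.

**Remark 2.** Parts (ii) and (iii) fail for Gaussian data. There the norm of an observation has fluctuations of order one, so Step 3 of Supplement S3 works in every dimension. Theorem 1 and part (i) then hold under (C1)–(C3) alone, once $d/n^2$ is omitted from $\eta$.

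The negative parts follow from a general bound. A *summary* is a finite-valued function $X$ of the distances whose value after any relabeling of the observations is determined by that relabeling and its original value. Graphs and rank matrices built without reference to the time order are summaries. Let $\mathcal H(X)$ be the Shannon entropy of $X$ given $s=(s_1,\dots,s_n)$ under $P_0$.

**Theorem 3.** *Let $X$ be a summary.*

*(i) If $\mathcal H(X)=o\big(n(n\wedge d)\big)$, then $X$ is powerless.*

*(ii) If $\mathcal H(X)=O(n^2)$, $d\ge n$, $E\log(1+s_1)<\infty$ and $\delta$ is least favorable, then $\limsup\beta_n(X)<\beta^*$.*

The relabeling requirement matters, because the decision of the optimal test is a single bit. A summary must serve every ordering of the observations at once.

### C. Unweighted graphs

**Theorem 4.** *Assume (C4), and let $k=k_n\le n-1$ be arbitrary.*

*(i) If $\liminf d/n>0$, then the unweighted directed $k$-NNG and the unweighted $k$-MST are powerless.*

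*(ii) If $P(s_1>t)=O(1/t)$, then the $k$-NNG is powerless as soon as $d/(n^{2/3}\log n)\to\infty$.*

Part (ii) covers $t_\nu$ for all $\nu\ge1$. No choice of $k$ or of the test statistic can remove this loss.

### D. The choice of $k$

The rank matrix of the $k$-NNG or $k$-MST takes at most $(n+1)^{nk}$ values. By Theorem 3, it is powerless when $k\log n=o(n\wedge d)$. The default $k=[n^{0.65}]$ of [1] therefore misses the critical scale when $d\gtrsim n$ and $n\to\infty$. Taking $k$ proportional to $n$ restores the optimal rate.

**Theorem 5.** *Let $F$ have a bounded continuous density $f$, and let $Es_1^2<\infty$. Suppose that $d=o(n^2)$ and $k/n\to\kappa\in(0,1]$. Put $g(s)=f(s)\mathbf 1\{F(s)<\kappa\}$. Then the scan $Z_w$ of RING-CPD has efficiency*
$$e(\kappa)=\frac{\sqrt2\,E[g(s_1)/s_1]}{\mathcal I\,\big\{Es_1^2\;Eg(s_1)^2+(E[s_1g(s_1)])^2\big\}^{1/2}}>0 .$$
*Jointly with $Z_w$, the process $Z_{\rm diff}$ converges to $Z^*_{\rm diff}$ under both $H_0$ and $H_1$.*

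This gives the limiting power of RING-CPD, and the best $\kappa$ maximizes $e(\kappa)$.

**Remark 3.** Evaluating the gamma integrals gives $e(1)\approx0.82$ for $t_5$ and $e(1)\approx0.66$ for $t_3$. The weights $-\|y_i-y_j\|^2$, which give the Chen–Qin statistic [19], have efficiency $(\nu-2)/\nu$ by Lemma 2 below, that is, $0.60$ and $0.33$.

By the Cauchy–Schwarz inequality, $e(\kappa)\to0$ as $\kappa\to0$, and $e(\kappa)^2\le2(\nu-2)/\nu$ for $t_\nu$. So the original weights lose their efficiency as $\nu\downarrow2$, whereas $R^\dagger$ remains efficient for all $\nu>0$.

## IV. Discussion

The results concern location changes with $\|\delta\|^2\asymp\sqrt d/n$. A summary that is powerless at this scale can still detect larger shifts, as the simulations in [1] show. We have not treated changes in scale or shape, and we have not proved that the exponent $2/3$ in Theorem 4 is sharp. The constants $\eta$ and $\Lambda$ were chosen to make the proof short and are not tuned for finite samples.

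## Supplement

We work in the eigenbasis of (C3) and, unless stated otherwise, under $P_0$. Constants $C$ do not depend on $n$. Put
$$x_i=\Sigma^{1/2}z_i,\quad r_i=\|y_i\|,\quad w_i=1/s_i,\quad W_{ij}=x_i^{\sf T}x_j/\sqrt d,$$
$$c_i(t)=\mathbf 1(i>t)-(n-t)/n,\qquad c_i=c_i(\tau).$$
The $W_{ij}$ with $i<j$ are centered, orthonormal and independent of $s$, and they have bounded moments of every order. All weight matrices have zero diagonal. We write $z_{\cdot a}=(z_{1a},\dots,z_{na})^{\sf T}$.

### S1. The likelihood ratio and the proof of Lemma 1

Conditioning on $s$ and averaging over the signs gives
$$L=\prod_a e^{-b_a^2/2}\cosh(b_aV_a),$$
where
$$\sigma^2=\sum_ic_i^2w_i^2,\qquad b_a^2=\sigma^2\delta_a^2/\lambda_a,\qquad V_a=\sigma^{-1}\sum_ic_iw_iz_{ia}.$$
Given $s$, the $V_a$ are independent standard normal. By (C2), $\sigma^2/n\to\omega(1-\omega)\mathcal I$ and $\max_iw_i^2/n\to0$ in probability.

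Let $\gamma_a\ge0$ be proportional to $\delta_a^2/\lambda_a$, with $\sum\gamma_a^2=1$. Then $\gamma_a\le C\sqrt d\,\delta_a^2/\|\delta\|^2$, so (C3) gives $\sum\gamma_a^3\le C/\sqrt d$. By Cauchy–Schwarz, $\sum\gamma_a\ge\sqrt d/C$. Passing to subsequences, we may thus assume that
$$\sum_a\gamma_a\lambda_a/\sqrt d\to\theta/\theta_*\quad\text{for some }\theta_*\in[\theta,\infty).$$
Since $\sum b_a^2\lambda_a=\sigma^2\|\delta\|^2$, we have $b_a^2=\sqrt2\,\theta_*\gamma_a(1+o_P(1))$, with a factor common to all $a$. For least favorable $\delta$, $\gamma_a=\lambda_a/\sqrt d$ and $\theta_*=\theta$.

Use $\log\cosh x=x^2/2-x^4/12+O(x^6)$, together with $\sum b_a^6=o_P(1)$ and $\sum b_a^4V_a^4=6\theta_*^2+o_P(1)$. This yields
$$\log L=\theta_*\,2^{-1/2}\sum_a\gamma_a(V_a^2-1)-\theta_*^2/2+o_P(1).$$
The standardized sum is asymptotically $N(0,1)$ by Lyapunov's theorem. When $V_a^2$ is expanded, the centered terms with $i=j$ have conditional variance $\sum_i(c_iw_i/\sigma)^4=o_P(1)$. Hence
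$$\log L=\theta_*T-\theta_*^2/2+o_P(1),\qquad T\Rightarrow N(0,1),\tag{1}$$
where
$$T=\frac{\sum_{i\ne j}c_ic_jK_{ij}}{\sqrt2\,n\omega(1-\omega)},\qquad K_{ij}=\frac{w_iw_j}{\mathcal I}\sum_a\gamma_az_{ia}z_{ja}.$$

The limit of $L$ has mean one. So $L$ is uniformly integrable and $P_1$ is contiguous to $P_0$. Also, for each $\epsilon>0$, $L$ is eventually within $\epsilon$ in $L^1(P_0)$ of a fixed bounded continuous function of $T$. Lemma 1 follows from (1) and the Neyman–Pearson lemma. ∎

### S2. From weights to scans

**Lemma 2.** *Let $h\in L^2(F\otimes F)$ be symmetric and nonzero, and put $H_{ij}=h(s_i,s_j)W_{ij}$. Let $A$ be a symmetric matrix computed from the distances that is permuted along with the observations. Suppose that, for some constants $\ell_n>0$ and random variables $\xi_i$,*
$$\sum_{i\ne j}(\ell_nA_{ij}-\xi_i-\xi_j-H_{ij})^2=o_P(n^2).$$
*Then, uniformly in $u=t/n\in[u_0,u_1]$,*
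$$Z_w(t)=\frac{\sum_{i\ne j}c_i(t)c_j(t)H_{ij}}{\sqrt2\,nu(1-u)\|h\|}+o_P(1),\tag{2}$$
*and the scan has efficiency $e=E[h(s_1,s_2)w_1w_2]/(\mathcal I\|h\|)$.*

*Proof.* Double centering and martingales are also used for these scans in [11]. Let $\tilde A$ be the orthogonal projection of $A$ onto the symmetric zero-diagonal matrices with zero row sums. It removes exactly the additive matrices $(\xi_i+\xi_j)_{i\neq j}$.

An additive matrix contributes a constant to the weighted sum defining $Z_w$, while $U_1=U_2$ for $\tilde A$. So the numerator of $Z_w(t)$ is
$$S_t(A)=\sum_{i,j\le t}\tilde A_{ij}=\sum_{i,j}c_i(t)c_j(t)\tilde A_{ij}.$$
By [1, Lemma 1], its permutation variance is
$$\frac{2t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\,\|\tilde A\|_F^2 .$$

Let $\mathcal F_t$ be generated by the unordered first $t$ pairs $(s_i,z_i)$ and the remaining pairs. For any matrix $B$ that is permuted along with these pairs, $S_t(B)/\{t(t-1)\}$ is a reverse martingale. Doob's inequality gives
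$$E\big[\max_{t\ge u_0n}S_t(B)^2\mid\mathcal F_n\big]\le C\|\tilde B\|_F^2 .\tag{3}$$
Apply this to $B=\ell_nA-H$, for which $\|\tilde B\|_F=o_P(n)$.

Write $H-\tilde H=(\xi_i'+\xi_j')_{i\neq j}$. Orthogonality gives $2(n-2)\|\xi'\|^2\le2\|\xi'\|\,\|H\mathbf 1\|$, and $E\|H\mathbf 1\|^2\le n^2\|h\|^2$. Thus $\|\xi'\|=O_P(1)$. Since $\sum_ic_i(t)=0$, it follows that
$$S_t(H)=\sum_{i\ne j}c_i(t)c_j(t)H_{ij}+O_P(\sqrt n)$$
uniformly in $t$. The law of large numbers for $U$-statistics with uniformly integrable kernels gives $\|\tilde H\|_F/n\to\|h\|$. This proves (2).

Any linear combination of $T$ and finitely many of the ratios in (2) has the form
$$\sum_az_{\cdot a}^{\sf T}\big(\lambda_aB_1/\sqrt d+\gamma_aB_2\big)z_{\cdot a},$$
where $B_1,B_2$ depend only on $s$ and have Frobenius norms $O_P(1)$. Given $s$, the summands are independent and centered. Their fourth moments sum to $O_P(1/d+\sum\gamma_a^4)=o_P(1)$, so Lyapunov's theorem applies conditionally on $s$.

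We have $n^{-1}\sum_ic_i(\lfloor nu\rfloor)c_i(\lfloor nv\rfloor)\to u\wedge v-uv$. By the law of large numbers, the conditional covariance of two ratios tends to $\rho(u,v)$, and that of a ratio with $\theta_*T$ tends to $e\theta\rho(u,\omega)$.

For tightness, put $M_t=nS_t(H)/\{t(t-1)\}$. This reverse martingale is bounded in $L^2$ for $t\ge u_0n$. Its finite-dimensional limits are Gaussian, with increments of variance $O(\epsilon)$ over intervals of length $\epsilon$. For a block $[t',t'']$ of length $\epsilon n$, Doob's inequality gives
$$P\big(\max_{t'\le t\le t''}|M_t-M_{t''}|>x\big)\le\frac2x\,E\big(|M_{t'}-M_{t''}|-x/2\big)_+ .$$
The right side converges to its Gaussian value, which is $o(\epsilon)$. Summing over blocks proves tightness.

Le Cam's third lemma [20] and (1) give the limit under $P_1$. The scan is a function of the distances, so this is also its limit under $H_1$. ∎

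### S3. Proof of Theorem 1 and Theorem 2(i)

Let $G(t)=E\Phi(t/s_1)$. By (C2), $G$ has a bounded, continuous and positive derivative. Put $q_p=G^{-1}(p)$, so that $q_{1/2}=0$ and $q:=q_{3/4}>0$. We prove that
$$E\big(R^\dagger_{ij}-2q^2w_iw_jW_{ij}\big)^2\to0 .\tag{4}$$

**Step 1: the comparison sets.** Put $v_j=\Sigma z_j/\sqrt d$, so that $W_{ij}=z_i^{\sf T}v_j$. Define
$$\Delta_{jl}=\frac{r_l^2-r_j^2}{2\sqrt d\,\|s_lv_l-s_jv_j\|}.$$
Expanding squared distances shows that $i$ prefers $j$ to $l$ exactly when
$$z_i^{\sf T}(s_lv_l-s_jv_j)<w_i\Delta_{jl}\|s_lv_l-s_jv_j\| .\tag{5}$$
Given observations $j$ and $l$, this has probability $G(\Delta_{jl})$, independently over $i$.

Let $\mathcal E_i$ be the event that, for all distinct $j,l\ne i$,
$$|p^{(i)}_{jl}-G(\Delta_{jl})|\le\eta/2,\qquad \max\Big\{|v_j^{\sf T}v_l|,\ \big|\|v_j\|^2-1\big|,\ \Big|\frac{\|x_j\|^2}{\operatorname{tr}\Sigma}-1\Big|\Big\}\le\eta^2 .$$
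Since $(n\wedge d)\eta^4/\log n\to\infty$, the Hoeffding and Bernstein inequalities give $P(\mathcal E_i^c)\le1/n$ for large $n$. Also $P(s_j<\eta)\le\mathcal I\eta^2$. Neither $\mathcal E_i$ nor $\mathcal N_{ij}(p)$ depends on $(s_i,z_i)$.

Work on $\mathcal E_i\cap\{s_j\ge\eta\}$. If $|r_l-r_j|\le C$, then $d^{-1/2}\le\eta^4$ implies $r_l/r_j=1+O(\eta^3)$. Therefore
$$s_l/s_j=1+O(\eta^2),\qquad \Delta_{jl}=(r_l-r_j)\sqrt{\operatorname{tr}\Sigma/(2d)}\,\{1+O(\eta^2)\}.\tag{6}$$
Every $l\in\mathcal N_{ij}(p)$ has $|\Delta_{jl}-q_p|\le C\eta$. The triangle inequality gives $|r_l-r_j|\le C|\Delta_{jl}|$, so (6) applies to such $l$.

**Step 2: the fractions.** Divide (5) by $s_l$. For $l\in\mathcal N_{ij}(p)$, it becomes
$$W_{il}<W_{ij}+\sqrt2\,q_pw_i+O\big(\eta(|W_{ij}|+w_i)\big),$$
with an error bound uniform in $l$.

Condition on all observations other than $i$, and suppose that $|\mathcal N_{ij}(p)|\ge1/\eta$. The $W_{il}$ are jointly normal, with variances $1+O(\eta^2)$ and correlations $O(\eta^2)$. Indicators of two jointly normal variables have covariance at most their absolute correlation. So the empirical distribution function $\hat\Phi$ of the $W_{il}$, $l\in\mathcal N_{ij}(p)$, satisfies $E(\hat\Phi(t)-\Phi(t))^2\le C\eta$ for each $t$.

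Monotonicity and a grid of $\lceil\eta^{-1/4}\rceil$ normal quantiles give $E\sup_t|\hat\Phi(t)-\Phi(t)|\le C\eta^{1/4}$. Adding the exceptional events of Step 1, we obtain
$$E\Big[\big|\hat p_{ij}(p)-\Phi(W_{ij}+\sqrt2\,q_pw_i)\big|;\ |\mathcal N_{ij}(p)|\ge1/\eta\Big]\le C\eta^{1/4}.\tag{7}$$

**Step 3: the sets are large.** Put $t_0=q_p\sqrt{2d/\operatorname{tr}\Sigma}$, which is bounded. By (6), there is $c_0>0$ such that, on $\mathcal E_i\cap\{s_j\ge\eta\}$, the set $\mathcal N_{ij}(p)$ contains every $l\ne i,j$ with $|r_l-r_j-t_0|\le c_0\eta$. Let
$$\mathcal B=\{t:P(|r_1-t|\le c_0\eta)<1/(n\eta^2)\}.$$
Cover $[0,M\sqrt d]$ by intervals of length $c_0\eta$. Each interval that meets $\mathcal B$ has probability less than $1/(n\eta^2)$, so
$$P(r_j\in\mathcal B)\le P(r_j>M\sqrt d)+\frac{CM\sqrt d}{n\eta^3}.$$
The variable $r_j/\sqrt d$ is tight, and $\eta^3\ge(d/n^2)^{3/8}$. Hence $P(r_j\in\mathcal B)\to0$.

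Given $s_j\ge1/M$ and the direction of $z_j$, adding $t_0$ to $r_j$ shifts $\|z_j\|$ by $O(M)$. On $[\sqrt d-M,\sqrt d+M]$, such a shift changes the $\chi_d$ density by at most a factor $C_M$ for large $d$. Thus
$$P(r_j+t_0\in\mathcal B)\le P(s_j<1/M)+P\big(|\|z_j\|-\sqrt d|>M\big)+C_MP(r_j\in\mathcal B).$$
Letting $n\to\infty$ and then $M\to\infty$ shows that the left side tends to zero.

Given $r_j$ with $r_j+t_0\notin\mathcal B$, the number of the indices $l$ above is binomial with mean at least $(n-2)/(n\eta^2)$. So $P(|\mathcal N_{ij}(p)|\ge1/\eta)\to1$.

**Step 4: conclusion.** The map $u\mapsto[\Phi^{-1}(u)]$ is bounded by $\Lambda$ and has Lipschitz constant $\sqrt{2\pi}e^{\Lambda^2/2}=\eta^{-o(1)}$. Write $W=W_{ij}$ and
$$J=[W]\big([W+\sqrt2qw_i]-[W]\big)\big([W+\sqrt2qw_j]-[W]\big).$$
Let $D$ be the event that all four sets have at least $1/\eta$ elements. By (7), $E(R^\dagger_{ij}-J\mathbf 1_D)^2\le\eta^{1/4-o(1)}$.

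By Step 3, $J\mathbf 1_D=2q^2w_iw_jW$ with probability tending to one. Moreover $|J|\le2q^2w_iw_j|W|$, whose square is uniformly integrable. This proves (4).

Lemma 2 with $h(s_1,s_2)=w_1w_2$ now proves Theorem 1. For least favorable $\delta$, we have $K=H/\mathcal I$, so (2) gives $Z^\dagger_w(\tau)=T+o_P(1)$. With (1), this is the expansion in Theorem 2(i). Uniform integrability then gives $E_0|L-E_0(L\mid\mathbf R)|\to0$. This quantity bounds the difference between the powers of $\phi_n$ and $E_0(\phi_n\mid\mathbf R)$. ∎

### S4. Proof of Theorem 3

We use two conditionally independent copies of the data, a device familiar from conditional central limit theorems [21]. Given $(X,s)$, let $z'$ be an independent copy of $z=(z_1,\dots,z_n)$. Primes denote quantities computed from $(z',s)$.

Given $s$, the pair $(z,z')$ has density $\mathbf 1(X=X')/P_0(X\mid s)$ with respect to the product law. Its Kullback–Leibler divergence from that law, averaged over $s$, is therefore $\mathcal H(X)$. Because $X$ is a summary, the triples $(s_i,z_i,z_i')$ are exchangeable. Define the overlap
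$$\varrho_n=n^{-2}\sum_{i\ne j}K_{ij}K'_{ij}.$$
The law of large numbers gives $\|K\|_F^2/n^2\to1$ in $L^1$.

**Step 1: truncation.** Define $\bar K$ like $K$, with $\bar w_i=w_i\wedge M$ and $\bar\gamma_a=\gamma_a\mathbf 1(\gamma_a\le M/\sqrt d)$. By (C2) and $\sum\gamma_a^3\le C/\sqrt d$,
$$\sup_nE(K_{12}-\bar K_{12})^2\to0\quad\text{as }M\to\infty .\tag{8}$$
For a unit vector $u\in\mathbb R^n$, Bernstein's inequality gives
$$P\Big(\Big|\sum_a\bar\gamma_a\{(u^{\sf T}z_{\cdot a})^2-1\}\Big|>t\Big)\le2\exp\{-\min(t^2,t\sqrt d/M)/C\}.$$
Apply it on a $1/4$-net of the sphere with at most $9^n$ points. Deleting the diagonal at most doubles an operator norm. Hence, with probability tending to one,
$$\|\bar K\|_{\rm op}\le C_M(\sqrt n+n/\sqrt d),\qquad\|\bar K\|_F\le2n .\tag{9}$$
Together, (8) and (9) imply $\|K\|_{\rm op}=o_P(n)$.

**Step 2: a joint limit.** We claim that, for real $a,a'$,
$$Ee^{\mathrm i(aT+a'T')}-Ee^{-(a^2+a'^2+2aa'\varrho_n)/2}\to0 .\tag{10}$$
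Let $\tau'\sim{\rm Bin}(n,\omega)$ be independent of everything else, and replace $c_i$ by $\hat c_i=\mathbf 1(i>\tau')-(1-\omega)$. Since $\sum(\hat c_i-c_i)^2=o_P(n)$ and the $K_{ij}$ with $i<j$ are orthonormal, $T$ and $T'$ change by $o_P(1)$.

By exchangeability, we may also permute $\hat c$ uniformly at random. Its entries are then i.i.d., centered with variance $\omega(1-\omega)$, and independent of $(K,K')$.

We use the following case of de Jong's theorem [22]. Let the $\varepsilon_i$ be i.i.d., bounded and standardized. Let $B$ be symmetric with zero diagonal, $\|B\|_F=O(1)$ and $\|B\|_{\rm op}\to0$. Then $Ee^{\mathrm i\varepsilon^{\sf T}B\varepsilon}-e^{-\|B\|_F^2}\to0$. Applying this conditionally to $B=(aK+a'K')/(\sqrt2n)$ proves (10).

**Step 3: proof of (i).** Let $Y=\sum_{i\ne j}\bar K_{ij}\bar K'_{ij}$ when $\bar K'$ satisfies (9), and $Y=0$ otherwise. Under the product law, given $(s,z')$,
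$$Y=\sum_a\bar\gamma_az_{\cdot a}^{\sf T}Bz_{\cdot a},$$
where $B$ has trace zero, $\|B\|_F\le C_Mn$ and $\|B\|_{\rm op}\le C_M(\sqrt n+n/\sqrt d)$.

Take $t=\epsilon(1\wedge d/n)$. Then $t\max_a\bar\gamma_a\|B\|_{\rm op}\le C_M\epsilon\le1/4$ for small $\epsilon$. Diagonalize $B$, and use $Ee^{u(N^2-1)}\le e^{2u^2}$ for standard normal $N$ and $|u|\le1/4$. Under the product law this gives $Ee^{t|Y|}\le2\exp(C_Mt^2n^2)$.

The entropy inequality $E_P\varphi\le D(P\|Q)+\log E_Qe^\varphi$ now shows that, under the coupling,
$$\frac{E|Y|}{n^2}\le\frac{\mathcal H(X)+\log2}{\epsilon\,n(n\wedge d)}+C_M\epsilon .$$
Let $n\to\infty$, then $\epsilon\to0$, and then $M\to\infty$ using (8). We obtain $\varrho_n\to0$ in probability.

By (10), $T$ and $T'$ are asymptotically independent. For bounded continuous $\varphi$,
$$\operatorname{Var}\big(E[\varphi(T)\mid X,s]\big)=\operatorname{Cov}\big(\varphi(T),\varphi(T')\big)\to0 .$$
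The $L^1$ approximation of $L$ in S1 gives $E|E(L\mid X,s)-1|\to0$. Thus $X$ is powerless.

**Step 4: proof of (ii).** Suppose that level-$\alpha$ tests $\phi_n(X)$ have power tending to $\beta^*$ along a subsequence. Put $\phi^*=\mathbf 1(T>z_\alpha)$ and $k_\alpha=e^{\theta z_\alpha-\theta^2/2}$. Then
$$E(\phi^*-\phi_n)(L-k_\alpha)\le o(1).$$
By (1), the integrand is uniformly integrable and equals $|\phi^*-\phi_n|\,|e^{\theta T-\theta^2/2}-k_\alpha|+o_P(1)$. Hence $E|\phi^*-\phi_n|\to0$. Since $X'=X$, it follows that $P(T>z_\alpha\ge T')\to0$.

By (10), every subsequential limit of $(T,T')$ is a mixture of standard bivariate normal laws, with correlation distributed as the limit of $\varrho_n$. Therefore $\varrho_n\to1$ in probability, and uniform integrability gives
$$2E\|K-E(K\mid X,s)\|_F^2=E\|K-K'\|_F^2=o(n^2).\tag{11}$$

We contradict (11) by the Shannon lower bound [23]. Let $m=\lfloor n/2\rfloor$ and $K_\square=(K_{ij})_{i\le m<j\le2m}$, and let $\mathcal G$ be generated by $s,z_{m+1},\dots,z_{2m}$. Given $\mathcal G$, the rows of $K_\square$ are independent and Gaussian. Row $i$ has covariance matrix $\mathcal I^{-2}w_i^2(w_jw_l\,v_j^{\sf T}v_l)_{j,l}$, with $v_j=\Sigma z_j/\sqrt d$.

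The matrix $(v_j^{\sf T}v_l)$ dominates $(z_j^{\sf T}z_l)/(Cd)$. The determinant of $(z_j^{\sf T}z_l)$ is distributed as a product of independent $\chi^2_d,\dots,\chi^2_{d-m+1}$ variables. Since $d\ge2m$ and $E|\log s_1|<\infty$, the differential entropy of $K_\square$ given $\mathcal G$ is at least $-Cn^2$.

Further conditioning on $X$ lowers this entropy by at most $\mathcal H(X)=O(n^2)$. The Gaussian maximum entropy inequality then gives
$$\frac{m^2}2\log\Big(\frac{2\pi e}{m^2}\,E\|K_\square-E(K_\square\mid X,s)\|_F^2\Big)\ge-Cn^2,$$
which contradicts (11). ∎

### S5. Proof of Theorem 2(ii), (iii) and Theorem 4

Let $\pi_j$ be the rank of $r_j$ among $r_1,\dots,r_n$. The vector $\pi$ has entropy at most $n\log n=o(n(n\wedge d))$. Put $\zeta_{ij}=x_i^{\sf T}x_j/\|x_j\|$. Given $x_j$, this variable is centered normal with bounded variance.

Call $\{j,l\}$ *inverted in row $i$* if $r_l<r_j$ but $i$ prefers $j$ to $l$, or vice versa. In the first case $r_j^2-r_l^2<2s_i(r_j\zeta_{ij}-r_l\zeta_{il})$. So every inversion satisfies
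$$|r_j-r_l|\le2s_i\max(|\zeta_{ij}|,|\zeta_{il}|).\tag{12}$$
Since $r_l=s_l\|x_l\|$ and $f$ is bounded,
$$P(\text{inversion}\mid\text{all variables except }s_l)\le Cs_i(|\zeta_{ij}|+|\zeta_{il}|)/\|x_l\| .\tag{13}$$
In particular, $P(\text{inversion}\mid s_i)\le Cs_i/\sqrt d$.

**The rank matrix.** Let $N_{ij}$ count the indices $l$ with $r_l<r_j$ that are inverted with $j$ in row $i$. These counts and $\pi$ determine $\mathbf R$, and $E(N_{ij}\mid s_i)\le Cns_i/\sqrt d$.

A nonnegative integer variable with mean at most $x$ has entropy at most $\Psi(x)=(1+x)\log(1+x)-x\log x$. Therefore
$$\mathcal H(\mathbf R)\le n\log n+n^2E\,\Psi(Cns_1/\sqrt d).$$
We have $\Psi(0+)=0$ and $\Psi(x)\le1+\log(1+x)$. By (C4), the bound is $O(n^2)$ when $\liminf d/n^2>0$, and $o(n^2)$ when $d/n^2\to\infty$. Theorem 3 gives Theorem 2(ii) and (iii).

**The $k$-NNG.** Write row $i$ as a binary string in increasing order of the norms $r_j$. Its *window* runs from the first zero to the last one, and is empty if all ones precede all zeros. The row is determined by $\pi$, the window's endpoints and its contents. The endpoints of a nonempty window form an inversion.

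With probability at least $1-1/n$, we have $\max|\zeta_{ij}|\le C\sqrt{\log n}$, and every interval of length $b$ contains at most $C(nb/\sqrt d+\log n)$ norms. For the second claim, note that $r_j$ has density at most $C/\sqrt d$, and apply a Chernoff bound to quantile cells of probability about $\log n/n$.

By (12), the window then has at most $C(ns_i\sqrt{\log n/d}+\log n)$ entries. Hence
$$\mathcal H(k\text{-NNG})\le Cn\log n+Cn^2E\big[1\wedge s_1\sqrt{\log n/d}\big].$$
This is always $o(n^2)$, which settles the case $\liminf d/n>0$. If $d\le n$ and $P(s_1>t)=O(1/t)$, the expectation is $O((\log n)^{3/2}/\sqrt d)$. The entropy is then $o(nd)$ when $d/(n^{2/3}\log n)\to\infty$. Theorem 3(i) applies in both cases.

**The $k$-MST.** Suppose that $\{i,j\}$ is in none of the first $l-1$ forests. Each of them then joins $i$ to $j$ by shorter edges, and so contains a shorter edge at $i$ and one at $j$. Thus $Q_{ij}\wedge Q_{ji}\ge l$.

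By (13), $E|Q_{ij}-\pi_j|=o(n)$. Call $\{i,j\}$ *regular* if $|Q_{ij}-\pi_j|$ and $|Q_{ji}-\pi_i|$ are at most $\epsilon n$. For fixed $\epsilon>0$, the expected number of irregular pairs is $o(n^2)$.

Let $\Gamma$ consist of the pairs with $\pi_i\wedge\pi_j\le k$. It has $\sum_{l\le k}(n-l)$ edges. Every regular pair with $\pi_i\wedge\pi_j\le k-\epsilon n$ is in the $k$-MST. The regular edges of the $l$th forest join vertices with $\pi_j\ge l-\epsilon n$, so there are at most $n-l+\epsilon n$ of them.

In expectation, the $k$-MST therefore misses at most $\epsilon n^2+o(n^2)$ edges of $\Gamma$, and has at most $|\Gamma|+\epsilon n^2+o(n^2)$ edges. Since $\epsilon$ is arbitrary, the expected symmetric difference is $o(n^2)$. Summing binary entropies over pairs gives $\mathcal H(k\text{-MST})\le n\log n+o(n^2)$, and Theorem 3(i) applies. ∎

### S6. Proof of Theorem 5

Fix $i\ne j$. For $l\notin\{i,j\}$, let
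$$D_l=\mathbf 1(i\text{ prefers }l\text{ to }j)-\mathbf 1(r_l<r_j).$$
Then $Q_{ij}-\pi_j=\sum_lD_l+O(1)$, and the $D_l$ are i.i.d. given $(s_i,z_i,s_j,z_j)$.

With probability tending to one, $r_j>2s_i|\zeta_{ij}|$. On this event, $i$ prefers $l$ to $j$ exactly when $r_l<r^*$, where
$$r^*=s_i\zeta_{il}+\big(r_j^2-2s_i\zeta_{ij}r_j+s_i^2\zeta_{il}^2\big)^{1/2}=r_j+s_i(\zeta_{il}-\zeta_{ij})+o_P(1).$$
The mean $\bar D_l$ of $D_l$ over $s_l$ is then $F(r^*/\|x_l\|)-F(r_j/\|x_l\|)$. Continuity of $f$ gives
$$\sqrt{\operatorname{tr}\Sigma}\;\bar D_l-f(s_j)s_i(\zeta_{il}-\zeta_{ij})\to0$$
in probability. By (13) and $Es_1^2<\infty$, the squares are uniformly integrable, so the convergence holds in $L^2$.

Averaging over $z_l$ removes $\zeta_{il}$, by symmetry. The conditional variance of $\sum_lD_l$ has expectation $O(n/\sqrt d)$ by (13), and this is $o(n^2/d)$ because $d=o(n^2)$. Also $\zeta_{ij}-W_{ij}\sqrt{d/\operatorname{tr}\Sigma}\to0$ in $L^2$. With $\ell_n=\operatorname{tr}\Sigma/(n\sqrt d)$, we conclude that
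$$\ell_n(Q_{ij}-\pi_j)+f(s_j)s_iW_{ij}\to0\quad\text{in }L^2 .$$

Both $Q_{ij}/n$ and $\pi_j/n$ tend to $F(s_j)$ in probability, and $F(s_j)\ne\kappa$ almost surely. Since $x\mapsto(k+1-x)_+$ is 1-Lipschitz, it follows that
$$\ell_n\{R_{ij}-(k+1-\pi_j)_+\}-g(s_j)s_iW_{ij}\to0\quad\text{in }L^2 .$$
After symmetrization, Lemma 2 applies with $h(s_1,s_2)=\{s_1g(s_2)+s_2g(s_1)\}/2$. Here $E[hw_1w_2]=E[g(s_1)/s_1]$ and $2\|h\|^2=Es_1^2\,Eg(s_1)^2+(E[s_1g(s_1)])^2$, which gives $e(\kappa)$.

The row sums of $(R_{ij})$ are constant, so $Z_{\rm diff}$ is the standardized cumulative sum of its centered column sums. These satisfy
$$n^{-2}\sum_iR_{ij}-(\kappa-F(s_j))_+\to0\quad\text{in }L^2 .$$
Partial means of the errors form a reverse martingale. As in (3), $Z_{\rm diff}$ is thus uniformly within $o_P(1)$ of the standardized centered cumulative sum of the i.i.d. variables $(\kappa-F(s_j))_+$. By Donsker's theorem, this converges to $Z^*_{\rm diff}$.

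The approximating process depends only on $s$, while the joint limit of $Z_w$ and $T$ in S2 holds conditionally on $s$. Hence $Z_{\rm diff}$ is asymptotically independent of $(Z_w,\log L)$. By Le Cam's third lemma, it has no drift under $H_1$. ∎
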